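# On the True Risk of Balanced Convex Surrogates

Claude

*Autonomous unpublished manuscript*

## Abstract

Nock and Nielsen (2008) indexed a family of convex surrogates by a concave function $\phi$, the signature, and observed in experiments that more concave signatures tend to give better linear separators. In this paper, we determine for every signature the worst-case true risk of the surrogate's minimizer, when the features have a well-behaved distribution and a fraction $\eta$ of the labels is adversarial. This risk is $\int_0^1\min\{1,s|\phi'|\}$, where $s$ solves $\int_0^1\min\{1,s|\phi'|\}^2=\eta\log(1/\eta)$; both relations hold up to constant factors independent of $\phi$. One planar distribution is the worst case for all signatures at once. It follows that more concavity never worsens the rate, and that a signature beats the logistic loss iff $\int_0^1\phi'^2=\infty$. Matsushita's signature barely does, and $(x(1-x))^\upsilon$ reaches exponent $1-\upsilon$ for $\upsilon<1/2$. An integral test gives the rates available to a fixed surrogate: $\eta\log^{r}(1/\eta)$ is achievable iff $r>2$. The results extend to smoother densities, and the upper bounds hold for algorithm ULS with polynomially many examples and rounds.

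## 1 Introduction

Classification calibrated surrogates all lead to Bayes rule when they are minimized over all functions [2]. Over linear separators they lead to different classifiers, which can be very poor when nothing is assumed about the data [3, 8]. Nock and Nielsen [9] singled out the *balanced convex surrogates* (BCS), each generated by a concave signature $\phi$, and gave an algorithm, ULS, which minimizes them. Their experiments suggested that Matsushita's loss rivals the logistic loss, and that stronger concavity helps, as it does for decision trees [7]. This raises a question that we have not found in the literature: *which functional of $\phi$ governs the true risk of the minimizer?*

We study it in a standard model, where the features have a well-behaved distribution and some linear separator has true risk at most $\eta$. Three results are closest to ours.

- Diakonikolas *et al* [4] proved a lower bound $\Omega(\eta\log(1/\eta))$ for all monotone convex losses.
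- Frei *et al* [5] proved an upper bound $\tilde O(\sqrt\eta)$ for the logistic loss. Their bounds degrade for losses that decay more slowly.
- Ji *et al* [6] proved that the logistic loss can suffer $\Omega(\sqrt\eta)$. They also proved that it achieves $\tilde O(\eta)$ when densities are Lipschitz in the angle.

Localization [1] and non-convex objectives [4] reach $O(\eta)$, and we do not improve on these algorithms. Our subject is plain surrogate minimization, for which, to our knowledge, no published bound on the whole class is $o(\sqrt\eta)$.

In this paper, we give matching upper and lower bounds for every BCS, including logarithmic factors, and for every degree of Hölder regularity between the two cases of [6]. The answer is monotone in the concavity of $\phi$. Slowly decaying losses are therefore the best ones, contrary to what the bounds of [5] suggest, and some achieve $\tilde O(\eta)$ with no continuity assumption. We also show that no fixed surrogate meets the lower bound of [4] on this class, whereas a tuned one does.

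Section 2 defines the model and section 3 the functional of $\phi$. Section 4 proves the two bounds, and section 5 derives their consequences.

## 2 Preliminary definitions

An example is a pair $(\boldsymbol x,y)\in\mathbb R^T\times\{-1,+1\}$, where $\boldsymbol x$ collects the values of $T\ge2$ features. A linear separator (LS) is a function $\boldsymbol x\mapsto\boldsymbol\alpha\cdot\boldsymbol x$. Its *true risk*, and its *surrogate risk* for a loss $\psi$, are
$$\varepsilon^{0/1}(\boldsymbol\alpha)\doteq\Pr[y\ne\mathrm{sign}(\boldsymbol\alpha\cdot\boldsymbol x)],\qquad \varepsilon^\psi(\boldsymbol\alpha)\doteq\mathbf E\,\psi(y\,\boldsymbol\alpha\cdot\boldsymbol x),$$
with $\mathrm{sign}(0)=+1$. Norms are Euclidean.

Fix $U\ge10$ and $\beta\in[0,1]$. We require that the projection of $\boldsymbol x$ on each two-dimensional subspace have a density $p$ with the following properties.

(**D1**) *Mass near the origin.* $p(\boldsymbol x)\ge1/U$ when $\|\boldsymbol x\|\le1/U$.

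(**D2**) *Exponential envelope.* $p(\boldsymbol x)\le Ue^{-\|\boldsymbol x\|/U}$.

(**D3**) *Angular regularity.* $|p(\boldsymbol x)-p(\boldsymbol x')|\le Ue^{-\|\boldsymbol x\|/U}\angle(\boldsymbol x,\boldsymbol x')^\beta$ when $\|\boldsymbol x\|=\|\boldsymbol x'\|$.

The main case is $\beta=0$, where **D3** follows from **D2**. These are the well-behaved distributions of [4, 6] with an exponential envelope. For a large enough absolute $U$, they include all isotropic log-concave distributions [4]. For $\beta=1$, **D3** is the radial Lipschitz condition of [6], with an exponentially decaying modulus.

For $0<\eta\le1/3$, we let $\mathcal D(\eta)$ be the set of distributions, in any dimension, that meet **D1**–**D3** and have a unit vector $\boldsymbol u$ with $\varepsilon^{0/1}(\boldsymbol u)\le\eta$. Labels are otherwise arbitrary. We wish to compute
$$\mathrm{Err}_\psi(\eta)\doteq\sup\{\varepsilon^{0/1}(\boldsymbol\alpha):\ \text{the distribution is in }\mathcal D(\eta),\ \boldsymbol\alpha\text{ minimizes }\varepsilon^\psi\}.$$

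We write $L\doteq\log(1/\eta)>1$ and $\tilde\eta\doteq\eta L$. The positive constants $c,C$ depend only on $U$ and may change from line to line. Asymptotic notations may also hide a dependence on $\beta$ and on a fixed loss.

## 3 Losses, signatures and profiles

Following [9], a continuous $\phi:[0,1]\to\mathbb R_+$ is *permissible* if it is strictly concave, differentiable on $(0,1)$ and symmetric about $1/2$. We normalize $\phi(0)=0$. The balanced convex loss (BCL) with signature $\phi$ is
$$F_\phi(t)\doteq\max_{q\in[0,1]}\{\phi(q)-qt\},$$
and a BCS is the corresponding surrogate risk. We have dropped a positive factor used in [9], which does not affect minimizers. When $\phi'$ is bounded, the formula extends the loss of [9] affinely to all of $\mathbb R$.

The maximizing $q$ equals $-F_\phi'(t)$. It is the weight that ULS gives to an example of margin $t$. Our proofs cover a larger family of losses.

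**Definition 1** *A monotone loss is a convex, differentiable, nonincreasing $\psi:\mathbb R\to\mathbb R_+$ whose weight $w\doteq-\psi'$ has $w(0)=1/2$ and decreases strictly on $\{t\ge0:w(t)>0\}$. Its signature is the permissible $\phi$ whose derivative on $(0,1/2]$ is the inverse of $w$ on that set.*

The signature exists because $\int_0^\infty w<\infty$, and this integral equals $\phi(1/2)$. The BCL $F_\phi$ is a monotone loss with signature $\phi$ and $w\le1$. After scaling, every decreasing strictly convex loss of [9] defined on $\mathbb R$ is a monotone loss. This includes the exponential loss.

For $p\in[1,2]$ and $s>0$, let
$$N_p(s)\doteq\int_0^1\min\{1,s|\phi'(q)|\}^p\,dq .$$
This is a continuous, strictly increasing bijection from $(0,\infty)$ to $(0,1)$.

**Definition 2** *The profile of $\phi$ is $\rho_\phi(\delta)\doteq N_{1+\beta}(N_2^{-1}(\delta))$ for $0<\delta<1$, and $\rho_\phi(\delta)\doteq1$ for $\delta\ge1$.*

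The profile is nondecreasing, and it does not change when $\phi$ is rescaled.

**Lemma 1** *For any monotone loss, $p\in[1,2]$ and $a,\delta\in(0,1]$:*
$$N_p(s)=2p\int_0^1t^{p-1}w(t/s)\,dt,\qquad \int_0^at^{p-1}w(t/s)\,dt\ge\frac{a^2}{4}N_p(s),\tag{1}$$
$$2w(1/s)\le N_2(s)\le N_p(s)\le N_1(s)\le2\phi(1/2)\,s,\tag{2}$$
$$\delta\le\rho_\phi(\delta)\le\delta^{(1+\beta)/2}.\tag{3}$$

**Proof:** The set $\{q\in(0,1):s|\phi'(q)|>t\}$ has measure $2w(t/s)$, which gives the equality in (1). For the inequality, substitute $t=at'$ and use $w(at'/s)\ge w(t'/s)$. The first inequality of (2) follows from (1) and the monotonicity of $w$. The middle ones hold because $\min\{1,s|\phi'|\}\le1$, and the last because $\int_0^1|\phi'|=2\phi(1/2)$. Finally, (3) follows from (2) and Jensen's inequality. $\square$

Table 1 displays the rates that the profile yields. They are derived in section 5.

| loss or signature | $\mathrm{Err}(\eta)$, $\beta=0$ | $\mathrm{Err}(\eta)$, $0<\beta<1$ |
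|---|---|---|
| exponential loss (not a BCL) | $1$ | $1$ |
| Gini, $\phi_{\rm B}(x)=x(1-x)$ | $\sqrt{\eta\log(1/\eta)}$ | $\tilde\eta^{(1+\beta)/2}$ |
| entropy $\phi_{\rm Q}$ (logistic loss) | $\sqrt{\eta\log(1/\eta)}$ | $\tilde\eta^{(1+\beta)/2}$ |
| Matsushita, $\phi_{\rm M}(x)=\sqrt{x(1-x)}$ | $\sqrt\eta$ | $\eta^{(1+\beta)/2}$ |
| $\phi_\upsilon(x)=(x(1-x))^\upsilon$, $\frac{\beta}{1+\beta}<\upsilon<\frac12$ | $\tilde\eta^{1-\upsilon}$ | $\tilde\eta^{(1+\beta)(1-\upsilon)}$ |
| $\phi_\upsilon$, $0<\upsilon<\frac\beta{1+\beta}$ | (empty range) | $\tilde\eta$ |

Table 1: worst-case true risk of the minimizer, up to constant factors. For $\beta=1$, every BCL has rate $\tilde\eta$.

## 4 The profile: the true risk of any BCS

Both bounds come from splitting the gradient into two components, with $s=1/\|\boldsymbol\alpha\|$. One component balances the noisy labels against $N_2(s)$, and so controls the norm of the LS. The other balances $N_{1+\beta}(s)$ against the angle between $\boldsymbol\alpha$ and $\boldsymbol u$.

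The upper bound separates three terms, due to noise, disagreement and asymmetry of the density. A similar decomposition of the logistic risk is used in [6].

**Theorem 1** *Let $\psi$ be a monotone loss with signature $\phi$ and $w\le K$ ($K=1$ for any BCL). For any distribution in $\mathcal D(\eta)$ and any $\boldsymbol\alpha$ with $\|\nabla\varepsilon^\psi(\boldsymbol\alpha)\|\le\tau$,*
$$\varepsilon^{0/1}(\boldsymbol\alpha)\le C\rho_\phi\big(C(K\tilde\eta+\tau)\big).$$

**Proof:** Let $\delta\doteq K\tilde\eta+\tau$ and $f\doteq\mathrm{sign}(\boldsymbol u\cdot\boldsymbol x)$. By (3), there is nothing to prove when $\delta\ge c$. We replace $\boldsymbol x$ by its projection on a plane containing $\boldsymbol u$ and $\boldsymbol\alpha$.

*Removing the noise.* Splitting at radius $2UL$ and using **D2**, we get
$$\mathbf E[1_{y\ne f}\|\boldsymbol x\|]\le2UL\eta+e^{-L}\,\mathbf E\big[\|\boldsymbol x\|e^{\|\boldsymbol x\|/(2U)}\big]\le C\tilde\eta .$$
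The gradient is $-\mathbf E[y\,w(y\boldsymbol\alpha\cdot\boldsymbol x)\boldsymbol x]$. Replacing $y$ by $f$ changes the scalar factor by at most $2K1_{y\neq f}$. Hence, for every unit vector $\boldsymbol\xi$ of the plane,
$$\big|\mathbf E[f\,w(f\boldsymbol\alpha\cdot\boldsymbol x)\,\boldsymbol\xi\cdot\boldsymbol x]\big|\le C\delta.\tag{4}$$
The choice $\boldsymbol\xi=\boldsymbol u$ gives
$$\mathbf E[w(f\boldsymbol\alpha\cdot\boldsymbol x)\,|\boldsymbol u\cdot\boldsymbol x|]\le C\delta.\tag{5}$$

If $\boldsymbol\alpha=\boldsymbol 0$, then (5) and **D1** give $\delta\ge c$. Otherwise, choose orthonormal coordinates in which $\boldsymbol\alpha=(0,1/s)$ and $\boldsymbol u=(\sin\theta,\cos\theta)$, with $\theta\in[0,\pi]$. Let
$$h\doteq\mathrm{sign}(x_2),\qquad\omega\doteq w(|x_2|/s),\qquad\mathcal A\doteq\{f\ne h\}.$$
The set $\mathcal A$ consists of two opposite sectors of angle $\theta$. The weight in (5) is at least $\omega$ everywhere, and at least $1/2$ on $\mathcal A$. If $\theta>\pi/2$, then (5) and **D1** again give $\delta\ge c$. So suppose $\theta\le\pi/2$.

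*The norm.* Let $a\doteq1/(2U)$, so that $p\ge1/U$ on $[-a,a]^2$. Fix $|x_2|\le a$. Pairing $x_1$ with $-x_1$ shows that the average of $|\boldsymbol u\cdot\boldsymbol x|$ over $x_1\in[-a,a]$ is at least
$$\max\{|x_2|\cos\theta,\ (a/2)\sin\theta\}\ge|x_2|/3.$$
The left side of (5) is thus at least $c\int_0^atw(t/s)\,dt$, and (1) yields
$$N_2(s)\le C\delta.\tag{6}$$

*The angle.* We have
$$f\,w(f\boldsymbol\alpha\cdot\boldsymbol x)=h\omega+f1_{\mathcal A}\big(\omega+w(-|x_2|/s)\big).$$
The last bracket is at least $1/2$. Since $\theta\le\pi/2$, we have $fx_1=|x_1|$ on $\mathcal A$, and **D1** gives $\mathbf E[1_{\mathcal A}|x_1|]\ge c\theta$. So (4) with $\boldsymbol\xi=(1,0)$ yields
$$c\theta\le C\delta+|\mathbf E[h\omega x_1]|.\tag{7}$$

For $x_2>0$, the angle between $(x_1,x_2)$ and $(x_1,-x_2)$ is at most $\pi x_2/\|\boldsymbol x\|$. Pairing these two points and using **D3**, we obtain
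$$|\mathbf E[h\omega x_1]|\le C\int_{x_2>0}w(x_2/s)\,x_2^\beta\,\|\boldsymbol x\|^{1-\beta}e^{-\|\boldsymbol x\|/U}d\boldsymbol x\le C\int_0^\infty t^\beta w(t/s)e^{-t/(2U)}dt .$$
By (1), the range $t\le1$ contributes at most $CN_{1+\beta}(s)$. The range $t>1$ contributes at most $Cw(1/s)$, which is at most $CN_{1+\beta}(s)$ by (2). Thus (7) gives $\theta\le C(\delta+N_{1+\beta}(s))$.

Finally, **D2** gives $\varepsilon^{0/1}(\boldsymbol\alpha)\le\eta+\Pr[\mathcal A]\le\eta+C\theta$. We conclude with $\eta\le2\delta$, (6) and (3). $\square$

We now build a distribution on which this bound is tight. It combines two known ideas: far mislabeled points that affect all convex losses [4], and a skewed density along the decision boundary [6]. Let $\vartheta$ be the polar angle in $\mathbb R^2$, and
$$g(\vartheta)\doteq\mathrm{sign}(\sin2\vartheta)\,|\sin2\vartheta|^\beta .$$
The distribution $Q_\eta$ has two parts.

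- The *core* has mass $1-\eta$. There, $\boldsymbol x$ has density $(1+g(\vartheta)/2)/\pi$ on the unit disc, and $y=\mathrm{sign}(x_2)$.
- The *ring* has mass $\eta$. There, $\boldsymbol x$ is uniform on $L\le\|\boldsymbol x\|\le2L$, and $y=-\mathrm{sign}(x_2)$.

On the disc, the overall density lies in $[1/(3\pi),3/(2\pi)]$, and $|g(\vartheta)-g(\vartheta')|\le2|\vartheta-\vartheta'|^\beta$. On the ring, the density is constant and at most $\eta\le e^{-\|\boldsymbol x\|/2}$. The vector $\boldsymbol u=(0,1)$ has true risk $\eta$, so $Q_\eta\in\mathcal D(\eta)$. Every LS errs with positive probability. Hence the surrogate risk of any monotone loss is coercive and has a minimizer.

**Theorem 2** *Let $\psi$ be a monotone loss with signature $\phi$, and let $\lambda\ge0$. Under $Q_\eta$, any minimizer $\boldsymbol\alpha$ of $\varepsilon^\psi(\boldsymbol\alpha)+\lambda\|\boldsymbol\alpha\|^2$ satisfies*
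$$\varepsilon^{0/1}(\boldsymbol\alpha)\ge c_\psi\,\rho_\phi(\tilde\eta/4).$$
*Here $c_\psi>0$ depends only on $\psi$, and $c_\psi=1/16000$ for every BCL.*

**Proof:** Let $\boldsymbol z\doteq y\boldsymbol x$. The core places $\boldsymbol z$ on the upper half-disc, with density
$$k(\vartheta)=(1-\eta)(2+g(\vartheta))/\pi\in[1/5,1].$$
The ring spreads mass $\eta$ uniformly on the lower half-ring.

If $\boldsymbol\alpha=\boldsymbol0$, the true risk is $1/2$. Otherwise let $\theta\doteq\angle(\boldsymbol\alpha,\boldsymbol u)$. The LS errs on a sector of the core of area $\theta/2$, so
$$\varepsilon^{0/1}(\boldsymbol\alpha)\ge\theta/10.\tag{8}$$
We may therefore suppose $\theta\le1/4$. Rotate the coordinates so that $\boldsymbol\alpha=(0,1/s)$. The law of $\boldsymbol z$ is then the one just described, rotated by $\pm\theta$. Optimality gives
$$\mathbf E[w(z_2/s)z_2]=2\lambda/s\ge0,\qquad\mathbf E[w(z_2/s)z_1]=0.\tag{9}$$

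*The norm.* Let $\bar w\doteq w(-L/(2s))\ge1/2$. We bound the contributions to the first expectation in (9).

- The core contributes at most $2\int_0^1tw(t/s)dt=N_2(s)/2$.
- The part of the ring with $z_2>0$ has mass $\eta\theta/\pi$. There, $z_2\le2L\theta$ and the weight is at most $1/2$. It contributes at most $\tilde\eta\theta^2/\pi\le\tilde\eta\bar w/24$.
- The part of the ring within angle $\pi/3$ of $-\boldsymbol\alpha$ has mass $2\eta/3$, because $\theta<\pi/6$. There, $z_2\le-L/2$. It contributes at most $-\tilde\eta\bar w/3$.

The rest of the ring contributes negatively. Summing, we get
$$\tilde\eta\,\bar w\le2N_2(s)\le2,\qquad\text{and so}\qquad N_2(s)\ge\tilde\eta/4.\tag{10}$$

*The angle.* Let $M$ be the value that the second expectation in (9) would take, for the same $s$, if the law of $\boldsymbol z$ were not rotated. By the symmetry $z_1\mapsto-z_1$, only the term in $g$ contributes:
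$$M=\frac{1-\eta}\pi\int_{\|\boldsymbol z\|\le1,\ z_2>0}w(z_2/s)\,|z_1|\,|\sin2\vartheta|^\beta\,d\boldsymbol z .$$
On the two rectangles $1/2\le|z_1|\le3/4$, $0<z_2\le1/2$, we have $|\sin2\vartheta|=2|z_1|z_2/\|\boldsymbol z\|^2\ge z_2$. With (1), this gives
$$M\ge\frac1{20}\int_0^{1/2}t^\beta w(t/s)\,dt\ge\frac{N_{1+\beta}(s)}{320}.$$

By (9), the rotation changes this value to $0$. We now bound how much it can change.

On the ring, the rotation adds one sector and removes another, each of mass $\eta\theta/\pi$. On both, $|z_1|\le2L$ and $z_2\ge-2L\theta\ge-L/2$. By (10), the change is at most $4\tilde\eta\bar w\theta/\pi\le3\theta$.

For the core, extend $k$ by zero to the whole circle. Its total variation is at most $8/\pi$, so the two densities differ by at most $4\theta/\pi\le2\theta$ in $L_1$. On both supports, $|z_1|\le1$ and $z_2\ge-\theta$. Altogether,
$$N_{1+\beta}(s)/320\le3\theta+2\theta\,w(-\theta/s).\tag{11}$$

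For a BCL we have $w\le1$, so $\theta\ge N_{1+\beta}(s)/1600$. For another loss, fix $t_0>0$ with $w(-t_0)\le1$. If $\theta\le t_0s$, the same bound holds. If not, (2) gives $\theta\ge t_0N_{1+\beta}(s)/(2\phi(1/2))$. In all cases, (8) gives
$$\varepsilon^{0/1}(\boldsymbol\alpha)\ge c_\psi N_{1+\beta}(s),\tag{12}$$
and (10) concludes. $\square$

Theorems 1 and 2 answer our question. For every permissible $\phi$, with constants independent of $\phi$, $\beta$ and $\eta$,
$$c\,\rho_\phi(c\tilde\eta)\ \le\ \mathrm{Err}_{F_\phi}(\eta)\ \le\ C\rho_\phi(C\tilde\eta).\tag{13}$$

They also give a new rationale for balance. The signature of a loss depends only on its values at positive margins. Among all monotone losses with a given signature, the BCL is optimal, up to constant factors in the risk and in $\eta$.

## 5 Concavity, surrogate tuning and ULS

We say that $\phi_2$ is *more concave* than $\phi_1$ if $\phi_2'/\phi_1'$ is nonincreasing on $(0,1/2)$. Equivalently, $\phi_2$ is an increasing concave function of $\phi_1$. This is Pratt's order of risk aversion [10].

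With $t=\log((1-q)/q)$, the derivatives of $\phi_{\rm B}$, $\phi_{\rm Q}$, $\phi_{\rm M}$ are $\tanh(t/2)$, $t$, $\sinh(t/2)$. So each of these signatures is more concave than the previous one. Likewise, $\phi_\upsilon$ becomes more concave as $\upsilon$ decreases. Together with (13), the next theorem gives a worst-case form of the observation in [9], and says when the gain exceeds a constant.

**Theorem 3** *(i) If $\phi_2$ is more concave than $\phi_1$, then $\rho_{\phi_2}\le\rho_{\phi_1}$ everywhere.*

*(ii) Let $\beta<1$. If $\int_0^1\phi'^2<\infty$, then $\mathrm{Err}_{F_\phi}(\eta)=\Theta(\tilde\eta^{(1+\beta)/2})$. Otherwise, $\mathrm{Err}_{F_\phi}(\eta)=o(\tilde\eta^{(1+\beta)/2})$.*

**Proof:** Write $p\doteq1+\beta$.

(i) We use the classical single-crossing argument for majorization. Fix $\delta<1$. On $(0,1/2)$, let $Y_i\doteq\min\{1,s_i\phi_i'\}^2$, with $s_i$ chosen so that $\int Y_i=\delta/2$. Both functions are positive and nonincreasing. There is a point $q^*$ with $Y_2\ge Y_1$ on its left and $Y_2\le Y_1$ on its right. If $q^*$ is an endpoint, then $Y_1=Y_2$. Otherwise, the concavity of $\chi(v)\doteq v^{p/2}$ gives
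$$\chi(Y_2)-\chi(Y_1)\le\chi'(Y_1)(Y_2-Y_1)\le\chi'(Y_1(q^*))(Y_2-Y_1).$$
The right side integrates to zero, which proves (i).

(ii) By monotone convergence, $N_r(s)/s^r\to\int|\phi'|^r$ as $s\to0$, for $r\in\{p,2\}$. With (13), this settles the case $\int\phi'^2<\infty$.

In the other case, $s^2=o(N_2(s))$. Fix $b<1/2$, and apply Hölder's inequality on $[0,b]\cup[1-b,1]$:
$$N_p(s)\le(2b)^{1-p/2}N_2(s)^{p/2}+(s\phi'(b))^p=\big((2b)^{1-p/2}+o(1)\big)N_2(s)^{p/2}.$$
Since $b$ is arbitrary and $p<2$, we get $\rho_\phi(\delta)=o(\delta^{p/2})$. $\square$

We can now derive Table 1. Gini and entropy have $\int\phi'^2<\infty$. For the logistic loss, this sharpens the lower bound of [6] to the exact order.

For $\phi_\upsilon$, we have $\phi_\upsilon'(q)=\Theta(q^{\upsilon-1})$ near $0$. Put $P\doteq1/(1-\upsilon)$ and split the integral at $q=s^P$. This gives
$$N_p(s)=\Theta\big(s^{\min\{p,P\}}\big)\ \text{ if }p\ne P,\qquad N_p(s)=\Theta\big(s^P\log(1/s)\big)\ \text{ if }p=P.$$
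The last three rows follow from (13). Matsushita's signature has $P=2$, so $\int\phi'^2$ diverges only logarithmically, and it lies exactly at the threshold.

For the exponential loss, $w(t)=e^{-t}/2$, and (10) gives $e^{L(1/(2s)-1)}\le4$. Hence $s\ge1/5$, and (12) shows that the true risk stays above a constant however small $\eta$ is.

As $\upsilon\to0$, the exponent in Table 1 approaches $1$. The next theorem says how far a fixed loss can go.

**Theorem 4** *Let $\beta=0$. Let $\Lambda:[1,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\Lambda(2t)=O(\Lambda(t))$. There is a monotone loss with*
$$\mathrm{Err}_\psi(\eta)=O\big(\tilde\eta\,\Lambda(\log(1/\eta))\big)$$
*iff $\int_1^\infty dt/\Lambda(t)<\infty$. The loss can then be taken to be a BCL.*

**Proof:** Suppose that $\psi$ achieves the rate. For small $s$, choose $\eta$ with $\tilde\eta=4N_2(s)$. For $s\le1$, we have $N_p(s)\ge s^pN_p(1)$. Since $\tilde\eta\le\sqrt\eta$, it follows that $L=O(\log(1/s))$. Theorem 2 now gives
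$$s=O(N_1(s))=O\big(N_2(s)\,\Lambda(\log(1/s))\big).$$
On the other hand, Tonelli's theorem gives
$$\int_0^\infty\frac{N_2(s)}{s^2}\,ds=2\int_0^1|\phi'|=4\phi(1/2)<\infty .$$
So $1/(s\Lambda(\log(1/s)))$ is integrable near $0$, which is the stated condition.

Conversely, suppose that the integral converges. For $t\ge0$, let
$$w(t)\doteq\frac{e\Lambda(1)}{2(e+t)\Lambda(\log(e+t))}.$$
This function is continuous, strictly decreasing and integrable, and $w(0)=1/2$. It therefore defines a signature, and hence a BCL. Let $s$ solve $N_2(s)=C\tilde\eta$, with $C$ as in (13). The right end of (2) gives $\log(1/s)=O(L)$. The left end gives $s=O(\tilde\eta\,\Lambda(\log(1/s)))$. Thus
$$\rho_\phi(C\tilde\eta)=N_1(s)=O(s)=O(\tilde\eta\Lambda(L)).\qquad\square$$

In particular, a fixed monotone loss can achieve $O(\eta\log^r(1/\eta))$ iff $r>2$.

These results bear on the surrogate tuning problem raised in [9] in two ways. First, $Q_\eta$ does not depend on the loss. Suppose that we pick the best minimizer out of a bag of BCS, with any ridge penalties and an oracle for the true risk. Under $Q_\eta$, its risk is still at least $c\inf_\phi\rho_\phi(\tilde\eta/4)$, where the infimum is over the bag. So, up to constants, the bag is no better in the worst case than its best member for that $\eta$.

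Second, tuning the signature to $\eta$ escapes Theorem 4.

**Lemma 2** *For $a>0$, the permissible function $\phi(x)=x(1-x)/(a+x(1-x))$ has $\rho_\phi(\delta)\le256\,\delta+8a$.*

**Proof:** Let $q_0\doteq\sqrt{as}$. On $(0,1/2]$ we have $\phi'(q)\le4a/q^2$, so $N_{1+\beta}(s)\le N_1(s)\le\min\{1,8q_0\}$. This suffices when $q_0\le a$.

Suppose now $q_0>a$. For $q\le\min\{q_0,1/4\}$, we have $s\phi'(q)\ge q_0^2/(2(a+q)^2)\ge1/8$. Hence $N_2(s)\ge\min\{q_0,1/4\}/32\ge N_1(s)/256$. $\square$

Any $a\le\eta$ thus gives true risk at most $C\eta\log(1/\eta)$, which matches the lower bound of [4] for convex losses.

It remains to pass from the population to a sample. We use the classical version of ULS [9], which starts at $\boldsymbol\alpha=\boldsymbol0$ and does coordinate descent on the average $\hat\varepsilon$ of $F_\phi$ over $m$ i.i.d. examples. Each round picks the feature with the largest partial derivative in absolute value, and minimizes along it. If the infimum is not attained, we take any step achieving half of the possible decrease. We stop when $\|\nabla\hat\varepsilon\|\le\tau$.

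**Theorem 5** *Fix a distribution in $\mathcal D(\eta)$, $\tau\in(0,1]$ and $m\ge CT^2/\tau^2$. With probability at least $9/10$, the following holds for all $\kappa>0$ and all $\kappa$-strongly concave permissible $\phi$ simultaneously. ULS stops after at most $C\phi(1/2)T/(\kappa\tau^2)$ rounds, and its output has true risk at most $C\rho_\phi(C(\tilde\eta+\tau))$.*

**Proof:** Let $\boldsymbol z=y\boldsymbol x$, and let $\hat{\mathbf E}$ denote the sample average. Since $w$ is monotone with values in $[0,1]$,
$$w(\boldsymbol\alpha\cdot\boldsymbol z)=\int_0^11_{w(\boldsymbol\alpha\cdot\boldsymbol z)>q}\,dq$$
is a mixture of indicators of affine halfspaces $\mathcal H$, possibly trivial. For all $\phi$ and $\boldsymbol\alpha$, we therefore have
$$\|\nabla\hat\varepsilon(\boldsymbol\alpha)-\nabla\varepsilon^{F_\phi}(\boldsymbol\alpha)\|^2\le\sum_{t=1}^T\sup_{\mathcal H}\big|(\hat{\mathbf E}-\mathbf E)[z_t1_{\mathcal H}]\big|^2 .\tag{14}$$

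For a pointwise measurable class of sets of VC dimension $V$ and a square-integrable function $G$, one has
$$\mathbf E\sup_{\mathcal H}\big|(\hat{\mathbf E}-\mathbf E)[G1_{\mathcal H}]\big|^2\le C_0V\,\mathbf E[G^2]/m,$$
with $C_0$ absolute [11, Theorems 2.6.4 and 2.14.1]. Halfspaces have $V=T+1$. By **D2**, the right side of (14) has expectation at most $CT^2/m$, so it is at most $\tau^2$ with probability at least $19/20$. Chebyshev's inequality and a union bound also give $\max_t\hat{\mathbf E}z_t^2\le C$ with probability at least $19/20$. Suppose that both events hold.

The weight $w$ is $(1/\kappa)$-Lipschitz, so $\hat\varepsilon$ is $(C/\kappa)$-smooth along each coordinate. Before ULS stops, the chosen partial derivative exceeds $\tau/\sqrt T$ in absolute value. Each round thus decreases $\hat\varepsilon$ by at least $c\kappa\tau^2/T$. As $\hat\varepsilon\ge0$ and $\hat\varepsilon(\boldsymbol0)=\phi(1/2)$, the bound on the number of rounds follows.

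At the output, $\|\nabla\varepsilon^{F_\phi}\|\le2\tau$, and Theorem 1 applies. $\square$

For example, $\phi_\upsilon$ is $2\upsilon$-strongly concave. For $\upsilon<1/2$, ULS thus reaches true risk $O((\eta\log(1/\eta)+\tau)^{1-\upsilon})$, with no regularization and no knowledge of $\eta$.

## Conclusion

In this paper, we have shown that two truncated moments of $\phi'$ determine the worst-case true risk of a balanced convex surrogate under adversarial label noise. The resulting order on signatures follows concavity, and among BCL the logistic loss has the slowest possible rate. Our model assumes features with densities, whereas the experiments of [9] use Boolean rules, so the theorems agree with those experiments without accounting for them directly. Finding the corresponding profile for discrete features remains open.
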